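# EVOLUTIONARY SELECTION OF MIXED EQUILIBRIA

Claude

*Autonomous unpublished manuscript*

The multi-population replicator dynamics preserves volume, and therefore no mixed equilibrium is asymptotically stable in it. This paper shows that a mixed equilibrium can nevertheless be the limit of every interior solution. We enlarge a finite game by finitely many further populations, which obey the same dynamics and whose limiting behavior leaves the original payoffs unchanged. The main result is that the strategy combinations which can be globally selected in this way are precisely the Nash equilibria. In general the enlargement is tailored to the equilibrium. For pairwise zero-sum games, convergence to an equilibrium is obtained without knowing one, and with an arbitrarily small effect on the original payoffs. Convergence to a mixed equilibrium from a set of positive measure requires payoff ties in the enlarged game and is at most polynomially fast.

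KEYWORDS: Evolution, Liouville's theorem, mixed equilibrium, replicator dynamics.

## 1. INTRODUCTION

THE EVOLUTIONARY CASE FOR NASH EQUILIBRIUM rests on a simple implication. If selection starts with all strategies present and comes to rest, then it does so at an equilibrium (Nachbar (1990), Ritzberger and Weibull (1995, Proposition 1)). To know what evolution predicts one also needs a converse. Which equilibria can be reached from more than an exceptional set of initial states?

When each player role has its own population, the accepted answer excludes mixed equilibria. Selten (1980) showed that they are not evolutionarily stable, and Eshel and Akin (1983) found that the replicator dynamics preserves a volume. From volume preservation Ritzberger and Weibull (1995, Propositions 2 and 6) deduced that only strict equilibria are asymptotically stable, and that no closed set in the relative interior of a face of positive dimension is. They concluded that the link between evolution and equilibrium is weak, and turned to set-valued predictions.

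Later work has reinforced this conclusion. Flokas et al. (2020) extend the instability of mixed equilibria to regularized learning. Zero-sum games with an interior equilibrium exhibit recurrence instead of convergence (Mertikopoulos, Papadimitriou, and Piliouras (2018)). Every attractor contains pure strategy combinations (Biggar and Shames (2023)), and current research asks how far these determine the attractor (Biggar and Papadimitriou (2025), Abbadi, Laraki, and Mertikopoulos (2026)).

The volume argument, however, is applied within the face to which the equilibrium belongs. As Laraki and Mertikopoulos (2013) note in their study of higher-order dynamics, it shows that a mixed point can attract an open set of states only from outside that face. Convergence to a continuum of mixed equilibria, with a limit that varies with the initial state, is familiar. We know of no earlier example in which a single mixed equilibrium attracts a set of interior states of positive measure.

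We show that it can attract all of them, and that any Nash equilibrium can be part of such a limit. Call the players of a given finite game *insiders*. An *environment* adds finitely many *outsiders*, and singles out a strategy combination for them at which the insiders face exactly the given game. Outsiders are ordinary players. They have finitely many strategies and fixed payoffs, and they follow the same replicator dynamics as the insiders. Theorem 1 states that a strategy combination of the insiders is a Nash equilibrium if and only if, in some environment, every interior solution converges to that combination together with the distinguished one of the outsiders. The equilibrium need not be regular or undominated. Global convergence in an environment thus implies Nash equilibrium and nothing more.

The environment in Theorem 1 depends on the equilibrium, and its influence along the way may be large. Neither feature is needed in pairwise zero-sum games. Theorem 2 gives a single formula that adds $K+6$ two-strategy outsiders to such a game, where $K$ is the total number of pure strategies. The insiders' payoffs change by an arbitrarily small amount, every outsider population becomes pure in the limit, and the insiders converge to an equilibrium from every interior state.

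These results concern the replicator dynamics, not a class of selection dynamics, and they assert convergence, not stability. The enlarged games also have payoff ties. We prove that ties are unavoidable, and that convergence on a set of positive measure cannot be faster than a power of time.

The proofs draw the insiders towards a moving average of their own past play. It is known that forces of this general kind can produce convergence when they are written into the dynamics, as mutation (Bauer, Broom, and Alonso (2019), Abe, Sakamoto, and Iwasaki (2022)), as regularization towards an updated reference point (Perolat et al. (2021)), or as higher-order adjustment (Toonsi and Shamma (2025)). Such modifications give up volume preservation. Our task is to generate the force within the unmodified dynamics. We do so with outsiders who act in ever weaker bursts, so that the volume lost by the insiders reappears as uncertainty about the timing of later bursts. The idea of extra variables that absorb volume is familiar from thermostats in mechanics (Nosé (1984)).

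Section 2 fixes notation. Section 3 states three restrictions that follow from volume preservation; they are proved in the Appendix. Section 4 constructs the outsiders, and Section 5 proves the two theorems. Examples and open questions follow in Sections 6 and 7.

## 2. NOTATION AND DEFINITIONS

### 2.1. *The Game*

Let $\Gamma$ be a finite normal-form game with players $i=1,\dots,n$ and disjoint pure strategy sets $S_i$. Write $I$ for the union of the $S_i$, and $K=|I|$. A strategy combination is a vector $\sigma=(\sigma^k)_{k\in I}$ whose restriction $\sigma_i$ to each $S_i$ is a probability vector. These vectors form the polyhedron $\Delta$. We call $\sigma$ *mixed* if at least one player randomizes.

For $k\in S_i$, let $u^k(\sigma)$ be the expected payoff to strategy $k$. This function is *multi-affine*, that is, affine in each player's mixed strategy separately, and it does not involve $\sigma_i$. Conversely, any family of functions with these two properties defines a finite game. We specify all games in this way.

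A Nash equilibrium is *quasi-strict* if it uses all pure best replies to itself. The game is *pairwise zero-sum* if $u(\sigma)=Z\sigma$ for a skew-symmetric $K\times K$ matrix $Z$ with zero diagonal blocks. Every two-player zero-sum game is of this kind.

### 2.2. *Dynamics*

The *replicator dynamics* is

$$\dot\sigma^k=r^k\sigma^k,\qquad r^k=u^k(\sigma)-\sum_{l\in S_i}\sigma^l u^l(\sigma)\qquad(k\in S_i).\tag{1}$$

Solutions exist for all time, and the interior of $\Delta$ is invariant. The *basin* of a point is the set of interior initial states whose solutions converge to it. A point with a nonempty basin is a Nash equilibrium (Ritzberger and Weibull (1995, Proposition 1(b))).

A *binary* player has two strategies, "in" and "out," and "out" pays zero. We call the probability $y$ of "in" her *share*, and the payoff to "in" her *advantage*. With $\ell(y)=\ln(y/(1-y))$, equation (1) says that the time derivative of $\ell(y)$ equals the advantage.

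Norms are Euclidean. The letter $C$ denotes a positive constant that may change from line to line. It may depend on the game and on the solution under study, but not on time.

### 2.3. *Environments*

DEFINITION: An *environment* for $\Gamma$ is a pair $(\hat\Gamma,\tau^*)$. Here $\hat\Gamma$ is a finite game whose players are those of $\Gamma$, with the same strategy sets, together with finitely many outsiders. The outsiders' strategy combination $\tau^*$ is such that the insiders' payoffs $\hat u^k$ in $\hat\Gamma$ satisfy

$$\hat u^k(\sigma,\tau^*)=u^k(\sigma)\qquad\text{for all }k\in I,\ \sigma\in\Delta .$$

The environment *globally selects* $\sigma^*\in\Delta$ if every interior solution of the replicator dynamics of $\hat\Gamma$ converges to $(\sigma^*,\tau^*)$.

We write $\hat r^k$ for the growth rate in $\hat\Gamma$ of the insider strategy $k$. The words insider and outsider are borrowed from Mertens (1992), whose outsiders never affect the insiders' payoffs. Ours may do so, but under global selection the effect vanishes over time, uniformly in the insiders' play.

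## 3. CONSEQUENCES OF VOLUME PRESERVATION

In this section $\sigma^*$ is a mixed equilibrium of an arbitrary finite game, which may itself be an enlarged game. Let $d\ge1$ be the dimension of the face spanned by its support, and let $d'$ be the number of unused pure strategies. Let $J$ be the Jacobian at $\sigma^*$ of the replicator dynamics restricted to that face.

PROPOSITION 1: *The interior initial states for which $|\sigma(t)-\sigma^*|=o(t^{-d'/d})$ form a set of Lebesgue measure zero.*

PROOF: See Appendix.

For $d'=0$ this is the classical fact that an interior equilibrium has a basin of measure zero. For $d'>0$ the same reasoning only limits the speed of convergence. The next restriction is a standard consequence of linearization.

PROPOSITION 2: *If $J$ has an eigenvalue off the imaginary axis, then the basin of $\sigma^*$ has measure zero. So does the basin of $(\sigma^*,\tau^*)$ in any environment in which $\tau^*$ is pure.*

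PROOF: See Appendix.

PROPOSITION 3: *If the mixed equilibrium $\sigma^*$ is quasi-strict, then its basin has measure zero.*

PROOF: See Appendix.

For almost all normal-form payoffs every equilibrium is quasi-strict (Harsanyi (1973)). A mixed equilibrium with a large basin must therefore be sought in a game with ties, where some strategies die out although they are best replies in the limit.

## 4. CLOCKS AND DAMPERS

We need outsiders whose activity tends to zero but has an infinite integral, from every interior initial state. The following system, which we call a *clock*, has this property. It has six variables $a_j,b_j,c_j\in(0,1)$, $j=1,2$. With $j'=3-j$,

$$\frac{d}{dt}\ell(a_j)=b_j(2c_{j'}-c_j)-A_{j'}+\theta_j,\qquad \frac{d}{dt}\ell(b_j)=\frac{d}{dt}\ell(c_j)=A_j-2A_{j'}.\tag{2}$$

One may think of $A_j$ as the activity of side $j$, and of $\theta_j$ as a weak self-reinforcement. Activity tightens a side's own brakes $b_j,c_j$ and releases those of the other side twice as fast. Put

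$$\phi_j=\ell(a_j),\qquad s_j(t)=\int_0^tA_j,\qquad s=s_1+s_2 .$$

LEMMA 1: *Let (2) hold for $t\ge0$ with continuous functions $A_j,\theta_j$. Suppose that, for some $0<\varepsilon\le1/16$ and $j=1,2$,*

$$a_j\le A_j\le Ce^{\phi_j+\varepsilon s_j},\qquad 0\le\theta_j\le\varepsilon A_j\le 1/16 .\tag{3}$$

*Then $A_j$, $b_j$, and $c_j$ tend to zero, and $s_1(t)\ge\frac1{15}\ln t-C$.*

PROOF: Put $x_j=s_j-2s_{j'}$, so that $x_1+x_2=-s$. Both $\ell(b_j)$ and $\ell(c_j)$ differ from $x_j$ by a constant. Hence $b_j$ and $c_j$ lie within constant factors of $\min\{1,e^{x_j}\}$, and $b_jc_{j'}\le Ce^{-s}$.

(i) Let $V_j=\exp(\phi_j+s_{j'}-\varepsilon s_j)$. Since $e^{\phi_j}=a_j(1+e^{\phi_j})$,

$$V_je^{-s}=e^{\phi_j-\varepsilon s_j}e^{-s_j}\le A_je^{-s_j}(1+V_j).$$

So (2) and (3) give

$$\dot V_j+b_jc_jV_j\le 2b_jc_{j'}V_j\le CA_je^{-s_j}(1+V_j).$$

The integral of $A_je^{-s_j}$ is at most one. By Gronwall's inequality,

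$$V_j\le C,\qquad \int_0^\infty b_jc_jV_j<\infty .\tag{4}$$

(ii) We show that $x_j$ is bounded above. Because $x_{j'}\le-x_j$, there is $R>0$ such that $x_j\ge R$ implies $b_j(2c_{j'}-c_j)\le-1/2$. Consider an interval $[t_0,t_1]$ on which $x_j\ge R$, with $x_j(t_0)=R$. On it the function $\chi=\phi_j+\varepsilon s_j$ satisfies $\dot\chi\le-1/2+2\varepsilon A_j\le-3/8$. At $t_0$ we have $s_j=2s_{j'}+R$, so

$$e^{\chi(t_0)}=V_j\exp(2\varepsilon s_j-s_{j'})\le C,$$

with $C$ independent of the interval. By (3), $s_j$ therefore increases by at most $C\int e^\chi\le C$ on the interval, and so does $x_j$. Since $x_j(0)=0$, we have $x_j\le C$ at all times.

It follows that $s_j\le2s_{j'}+C$ and $s\le3s_{j'}+C$. Hence $2\varepsilon s_j-s_{j'}\le-\frac34s_{j'}+C\le-s/4+C$. By (3) and (4),

$$A_j\le Ce^{-s/4}V_j\le Ce^{-s/4},\qquad \phi_j\le C.\tag{5}$$

(iii) Let $W_j=\exp(2x_j+s/4)$. By (5) and $x_j\le C$,

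$$\dot W_j\le3A_jW_j\le Ce^{2x_j}V_j\le Cb_jc_jV_j .$$

So $W_j$ is bounded by (4), and $b_j,c_j\le Ce^{-s/8}$.

(iv) It remains to show that the clock does not stop. By (5) we can choose $B$ with $B-\phi_j\ge1$ at all times. Put

$$\omega_j=\frac1{b_j(c_1+c_2)},\qquad Y=\sum_{j}\omega_j(B-\phi_j)>0 .$$

Then $\sum_j\omega_jb_j(2c_{j'}-c_j)=1$. The logarithmic derivatives of $b_j$ and of $c_1+c_2$ are at least $-2\dot s$, so $\dot\omega_j\le4\dot s\,\omega_j$. Consequently

$$\dot Y\le4\dot sY-1+\sum_j\omega_jA_{j'}\le5\dot sY-1 .$$

Multiplying by $e^{-5s}$ and integrating gives $te^{-5s(t)}\le\int_0^te^{-5s}\le Y(0)$. Thus $s\ge\frac15\ln t-C$, and the assertions follow from (ii) and (iii). *Q.E.D.*

We now attach a clock to the insiders. For the rest of the paper, fix

$$0<\eta\le\frac1{32(K+1)},\qquad \lambda=\frac1{15(2K+1)} .$$

DEFINITION: A *damper* on a set $X\subset I$ consists of $|X|+6$ binary outsiders in a game $\hat\Gamma$. Six have shares $a_j,b_j,c_j$, $j=1,2$. The others, called *probes*, have shares $p^k$, $k\in X$. Write $\alpha=a_1$ and $\pi^k=\eta(p^k-\alpha)$. Payoffs are as follows.

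(a) The probes enter the insiders' payoffs only through a term $-\pi^k$ in $\hat u^k$, for each $k\in X$.

(b) The first six advantages are the right-hand sides of (2), with

$$A_1=\alpha+\sum_{k\in X}p^k,\qquad A_2=a_2,\qquad \theta_1=\eta\sum_{k\in X}(2-\sigma^k)p^k,\qquad\theta_2=0 .$$

(c) The advantage of probe $k$ is

$$\big[b_1(2c_2-c_1)-a_2+\theta_1\big]+\hat r^k-\pi^k+g^k.\tag{6}$$

Here the *bias* $g^k$ is a multi-affine function that does not involve the probes and satisfies $|g^k|\le\eta\alpha/4$.

These are the payoffs of a finite game. All the functions are multi-affine, and no advantage in (b) involves the player's own share. In (6) the coefficient of $p^k$ is $\eta(2-\sigma^k)$ in the bracket, $-\eta(1-\sigma^k)$ in $\hat r^k$, and $-\eta$ in $-\pi^k$. The three add up to zero, which is the reason for the choice of $\theta_1$.

Along an interior solution, define the damper's *memory* by

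$$m^k=\sigma^k\exp\big(\ell(\alpha)-\ell(p^k)\big)\qquad(k\in X).$$

The bracket in (6) is the derivative of $\ell(\alpha)$. Also, $p^k(1-\alpha)=\alpha(1-p^k)\sigma^k/m^k$. Hence

$$\frac d{dt}\ln m^k=\pi^k-g^k,\qquad \pi^k=\eta\alpha(1-p^k)\,\frac{\sigma^k-m^k}{m^k}.\tag{7}$$

Without bias, $m^k$ is a moving average of $\sigma^k$. Strategy $k$ is taxed when its share is above this average and subsidized when it is below. The next lemma holds whatever the rest of the game may be.

LEMMA 2: *Along every interior solution of a game that contains a damper:*

(a) *the shares of all members of the damper tend to zero;*

(b) $\int_0^t\pi^k\le\frac\eta4\int_0^t\alpha+C$ *and* $\int_0^t\alpha\ge\lambda\ln t-C$;

(c) *for all large $t$, $m^k\le3$ and $\pi^k(\sigma^k-m^k)\ge\frac\eta6\,\alpha\,(\sigma^k-m^k)^2$.*

PROOF: (a) Since $\pi^k-g^k\ge-2\eta\alpha$, (7) gives $1/m^k\le Ce^{2\eta s_1}$. Hence $p^k\le e^{\phi_1}\sigma^k/m^k\le Ce^{\phi_1+2\eta s_1}$. Also $A_j\le K+1$ and $\theta_1\le2\eta A_1$. So (3) holds with $\varepsilon=2\eta$, and Lemma 1 applies.

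(b) For large $t$ we have $p^k\le1/2$. Then (7) gives

$$\dot m^k\le\eta\alpha\Big(\frac{1-m^k}2+\frac{m^k}4\Big)=\frac{\eta\alpha}4(2-m^k)\qquad\text{whenever }m^k\ge1.\tag{8}$$

Thus $m^k$ is bounded above, and integrating the first equation in (7) gives the first inequality. It implies $\int_0^tp^k\le2\int_0^t\alpha+C$, and hence $s_1\le(2K+1)\int_0^t\alpha+C$. The second inequality now follows from Lemma 1.

(c) By (8) and $\int_0^\infty\alpha=\infty$, eventually $m^k\le3$. Insert this and $p^k\le1/2$ in (7). *Q.E.D.*

As is customary for the replicator dynamics (Hofbauer and Sigmund (1998)), we measure distances by relative entropy. For $y\ge0$ and $x>0$, let $h(y,x)=x-y+y\ln(y/x)$, with $h(0,x)=x$. This function is nonnegative, and it tends to zero if and only if $x\to y$. If $y>0$, it tends to infinity as $x\to0$. For any fixed $\bar\sigma\in\Delta$,

$$\frac d{dt}\sum_{k\in I}h(\bar\sigma^k,\sigma^k)=(\sigma-\bar\sigma)\cdot\hat u,\qquad \frac d{dt}h(\bar\sigma^k,m^k)=(m^k-\bar\sigma^k)(\pi^k-g^k).\tag{9}$$

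## 5. GLOBAL SELECTION

THEOREM 1: *For any finite game $\Gamma$ and any $\sigma^*\in\Delta$: Some environment globally selects $\sigma^*$ if and only if $\sigma^*$ is a Nash equilibrium of $\Gamma$.*

A damper is too weak to overcome the game's own selection pressure. We therefore give each insider a *double*, and arrange that this pressure cancels when insiders and doubles play alike. Near $\sigma^*$ the two are brought into agreement quickly. Far from $\sigma^*$ a *switch* suspends the pressure instead. In both cases the remaining pressure shrinks at a rate proportional to the dampers' total activity, so with enough dampers it is integrable. *Guards* remove the strategies that $\sigma^*$ does not use.

PROOF: If $\sigma^*$ is globally selected, then $(\sigma^*,\tau^*)$ has a nonempty basin and so is an equilibrium of $\hat\Gamma$. Hence $\sigma^*$ is an equilibrium of $\Gamma$.

Conversely, let $\sigma^*$ be an equilibrium with support $X\subset I$, and put $X_i=X\cap S_i$. Vectors indexed by $X$ are extended by zero to $I$. Set

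$$\mu=\tfrac12\min_{k\in X}\sigma^{*k},\qquad\kappa=\eta/24,$$

and choose an integer $M\ge4/(\kappa\mu\lambda)$.

*The environment.* There are four kinds of outsiders:

- for each insider $i$, a double with strategy set $X_i$ and mixed strategy $\rho_i$;
- $M$ dampers on $X$, indexed by $\nu$, with variables $\alpha_\nu,\pi_\nu,m_\nu$ and biases $g_\nu^k=4\kappa\alpha_\nu(\sigma^k-\sigma^{*k})$;
- a binary switch with share $x$;
- for each $k\notin X$, a binary guard with share $y^k$.

The biases are admissible because $4\kappa<\eta/4$. Write

$$\bar\alpha=\sum_\nu\alpha_\nu,\qquad\bar\pi=\sum_\nu\pi_\nu,\qquad\psi=(1-x)\big(u(\sigma)-u(\rho)\big).$$

The insiders' payoffs $\hat u^k$ and the doubles' payoffs $\check u^k$ are

$$\begin{aligned}
\hat u^k&=u^k(\sigma^*)+\psi^k-\bar\pi^k+\kappa\bar\alpha(\rho^k-\sigma^{*k})&&(k\in X),\\
\check u^k&=u^k(\sigma^*)+\psi^k-\bar\pi^k+\kappa\bar\alpha(\sigma^k-\sigma^{*k})&&(k\in X),\\
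\hat u^k&=u^k(\sigma^*)+\psi^k-2\bar\alpha-Py^k&&(k\notin X).
\end{aligned}\tag{10}$$

For each $k\in S_i\setminus X_i$, choose some $k_0\in X_i$. Guard $k$ has the advantage

$$G^k=u^k(\sigma^*)+\psi^k-\bar\alpha-\hat u^{k_0}.\tag{11}$$

This does not involve the constant $P$, and we choose $P>0$ so that $|G^k|\le P/2$ everywhere. The switch has the advantage

$$\frac\kappa\mu\,\bar\alpha\,\Big[2(\sigma-\sigma^*)\cdot(\rho-\sigma^*)-\frac{\mu^2}2\Big].\tag{12}$$

All these functions are multi-affine. None involves the mixed strategy of the player concerned, since for $k\in S_i$ the term $\psi^k$ involves neither $\sigma_i$ nor $\rho_i$. Let $\tau^*$ be given by $\rho=\sigma^*$, with all binary outsiders out. Then $\hat u(\sigma,\tau^*)=u(\sigma)$, so we have an environment.

Fix an interior solution and put $\Sigma(t)=\int_0^t\bar\alpha$. By Lemma 2, all shares in the dampers tend to zero, and

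$$\Sigma(t)\ge M\lambda\ln t-C.\tag{13}$$

CLAIM 1: *The total share $z=\sum_{k\notin X}\sigma^k$ satisfies $z\le Ce^{-\Sigma}$.*

For $k\notin X$, let $v=\ln(\sigma^k/\sigma^{k_0})+\Sigma$. Then $\dot v=G^k-Py^k$, so $\ell(y^k)-v$ is nondecreasing. Whenever $v$ exceeds a certain constant we therefore have $y^k\ge1/2$, and hence $\dot v\le0$. So $v$ is bounded above, which proves the claim.

Next we compare the insiders with their doubles. Let $\tilde\sigma_i$ be $\sigma_i$ conditioned on $X_i$. Then $|\sigma-\tilde\sigma|\le2z$. Let $\zeta$ be the vector $(\ln(\tilde\sigma^k/\rho^k))_{k\in X}$ with its mean subtracted within each block $X_i$. Put

$$D=|\sigma-\sigma^*|^2+|\rho-\sigma^*|^2,\qquad E(t)=\frac\kappa\mu\int_0^t\bar\alpha\,\max\{\mu^2-D,0\}.$$

CLAIM 2: *The vector $\zeta$ is bounded, $\int_0^\infty\bar\alpha|\sigma-\rho|^2<\infty$, and $|\sigma-\rho|\le Ce^{-E}$.*

By (10), $\hat u^k-\check u^k=-\kappa\bar\alpha(\sigma^k-\rho^k)$ for $k\in X$. Since $\zeta$ sums to zero in each block,

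$$\frac12\frac d{dt}|\zeta|^2=-\kappa\bar\alpha\,\zeta\cdot(\sigma-\rho)\le\kappa\bar\alpha\,(2z|\zeta|-Q),\tag{14}$$

where

$$Q=\zeta\cdot(\tilde\sigma-\rho)=\sum_{k\in X}(\tilde\sigma^k-\rho^k)(\ln\tilde\sigma^k-\ln\rho^k).$$

By the mean value theorem,

$$Q\ge|\tilde\sigma-\rho|^2,\qquad Q\ge|\zeta|^2\min_{k\in X}\min\{\tilde\sigma^k,\rho^k\}.\tag{15}$$

The first inequality implies $|\tilde\sigma-\rho|\le|\zeta|$. If $D\le\mu^2$, the minimum in (15) is at least $\mu$. So $\kappa\bar\alpha Q\ge\dot E|\zeta|^2$ at all times, and for almost every $t$

$$\frac d{dt}|\zeta|\le-\dot E|\zeta|+C\bar\alpha e^{-\Sigma}.$$

Now $0\le E\le\kappa\mu\Sigma\le\Sigma/2$, and $\bar\alpha e^{-\Sigma/2}$ is integrable. Hence $|\zeta|\le Ce^{-E}$, and $|\sigma-\rho|\le|\zeta|+2z\le Ce^{-E}$. Finally, $\bar\alpha z$ is integrable by Claim 1, so (14) shows that $\bar\alpha Q$ is integrable. With (15) this proves the claim.

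CLAIM 3: *$\int_0^\infty|\psi|<\infty$.*

The bracket in (12) equals $D-|\sigma-\rho|^2-\mu^2/2$. By Claim 2,

$$E+\ell(x)\ge\frac\kappa\mu\int_0^t\bar\alpha\Big[(\mu^2-D)+\Big(D-\frac{\mu^2}2\Big)\Big]-C=\frac{\kappa\mu}2\Sigma-C .$$

Since $1-x\le e^{-\ell(x)}$ and $u$ is Lipschitz, Claim 2 and (13) give

$$|\psi|\le Ce^{-\ell(x)-E}\le Ct^{-\kappa\mu M\lambda/2}\le Ct^{-2}\qquad(t\ge1).$$

CLAIM 4: *$\sigma(t)\to\sigma^*$.*

Let $\xi$ and $\delta_\nu$ be the restrictions to $X$ of $\sigma-\sigma^*$ and $\sigma-m_\nu$. Put

$$H=\sum_{k\in I}h(\sigma^{*k},\sigma^k)+\sum_\nu\sum_{k\in X}h(\sigma^{*k},m_\nu^k).$$

By (9),

$$\dot H=(\sigma-\sigma^*)\cdot\hat u+\sum_\nu(\xi-\delta_\nu)\cdot(\pi_\nu-4\kappa\alpha_\nu\xi).$$

Substitute (10). The terms $\xi\cdot\pi_\nu$ cancel. The term $(\sigma-\sigma^*)\cdot u(\sigma^*)$ is nonpositive because $\sigma^*$ is an equilibrium, and the penalties outside $X$ also contribute nonpositive terms. Hence

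$$\dot H\le C|\psi|+\kappa\bar\alpha\,\xi\cdot(\rho-\sigma^*)-4\kappa\bar\alpha|\xi|^2+\sum_\nu\big(4\kappa\alpha_\nu\,\delta_\nu\cdot\xi-\pi_\nu\cdot\delta_\nu\big).$$

We have $\xi\cdot(\rho-\sigma^*)\le2|\xi|^2+|\sigma-\rho|^2$ and $4\delta_\nu\cdot\xi\le|\xi|^2+4|\delta_\nu|^2$. By Lemma 2(c), $\pi_\nu\cdot\delta_\nu\ge4\kappa\alpha_\nu|\delta_\nu|^2$ for large $t$. For such $t$,

$$\dot H\le C|\psi|+\kappa\bar\alpha|\sigma-\rho|^2-\kappa\bar\alpha|\xi|^2 .$$

By Claims 2 and 3, $H$ is bounded and $\bar\alpha|\xi|^2$ is integrable. By Claim 1, so is $\bar\alpha|\tilde\sigma-\sigma^*|^2$.

Since $H$ is bounded, the memories are bounded away from zero, and (7) gives $|\bar\pi|\le C\bar\alpha$. The vector $\tilde\sigma$ obeys the replicator equation with payoffs $\hat u^k$, $k\in X$, and $u^k(\sigma^*)$ is constant on each $X_i$. Hence $|d\tilde\sigma/dt|\le C(\bar\alpha+|\psi|)$. It follows that $|\tilde\sigma-\sigma^*|^3$ has an integrable derivative, and so has a limit. The limit is zero, because $\bar\alpha|\tilde\sigma-\sigma^*|^2$ is integrable while $\bar\alpha$ is not. As $z\to0$, the claim follows.

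CLAIM 5: *The outsiders converge to $\tau^*$.*

Since $\zeta$ is bounded and $\tilde\sigma\to\sigma^*$, the minimum in (15) is bounded away from zero. So (14) gives $d|\zeta|/dt\le\bar\alpha(2\kappa z-|\zeta|/C)$ almost everywhere. As $z\to0$ and $\Sigma\to\infty$, we get $\zeta\to0$, and hence $\rho\to\sigma^*$.

The advantage (12) is then eventually at most $-\kappa\mu\bar\alpha/4$, so $x\to0$. For a guard, $u^k(\sigma^*)\le u^{k_0}(\sigma^*)$. By (10), (11), Claim 3, and Lemma 2(b),

$$\ell(y^k)\le C-(1-\kappa-\eta/4)\Sigma\to-\infty .$$

The dampers were dealt with in Lemma 2(a). *Q.E.D.*

REMARK 1: If $\sigma^*$ is mixed, the limit $(\sigma^*,\tau^*)$ is not asymptotically stable, by Proposition 2 of Ritzberger and Weibull (1995). Indeed, by Proposition 1 above, it attracts almost no state in its own face. Convergence is due to strategies that are present initially and die out.

REMARK 2: The doubles randomize in the limit whenever the insiders do. By Proposition 2, no construction that covers all equilibria can make $\tau^*$ pure.

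In a pairwise zero-sum game the selection pressure never increases the relative entropy from an equilibrium. There is then nothing to cancel, and one damper suffices. Let $\Gamma_\eta$ be the game obtained from $\Gamma$ by adding one damper on $I$, without bias, and setting $\hat u^k=u^k-\pi^k$. Let $\tau^*$ have all $K+6$ outsiders out. This environment is defined without reference to any equilibrium, and it changes no insider payoff by more than $\eta$.

THEOREM 2: *If $\Gamma$ is pairwise zero-sum and $0<\eta\le1/(32(K+1))$, then every interior solution of the replicator dynamics of $\Gamma_\eta$ converges to a point $(\bar\sigma,\tau^*)$, where $\bar\sigma$ is a Nash equilibrium of $\Gamma$ that may depend on the solution.*

PROOF: First, $\Gamma$ has a quasi-strict equilibrium. Index a matrix $B$ by the vertices $v,v'$ of $\Delta$, with entries $v\cdot Zv'$. It is skew-symmetric. By the theorem of Tucker (1956) on such matrices, there is a probability vector $f$ with $Bf\le0$, such that $(Bf)_v=0$ exactly when $f_v>0$. Put $\sigma^*=\sum_vf_vv$. Then $(Bf)_v=v\cdot u(\sigma^*)$, so the support of $f$ is the set of combinations of pure best replies to $\sigma^*$. Hence $\sigma^*$ is a quasi-strict equilibrium. Let $X$ be its support, and put $z=\sum_{k\notin X}\sigma^k$.

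Fix an interior solution. By Lemma 2(a) the outsiders converge to $\tau^*$. For $\bar\sigma\in\Delta$, put $H_{\bar\sigma}=\sum_{k\in I}[h(\bar\sigma^k,\sigma^k)+h(\bar\sigma^k,m^k)]$. Skew-symmetry gives $(\sigma-\bar\sigma)\cdot u(\sigma)=(\sigma-\bar\sigma)\cdot u(\bar\sigma)$. So (9) yields

$$\dot H_{\bar\sigma}=\sum_{k\in I}\sigma^kr^k(\bar\sigma)-\pi\cdot(\sigma-m),\tag{16}$$

where $r^k(\bar\sigma)$ is the growth rate in $\Gamma$ at $\bar\sigma$. By (7), $\pi\cdot(\sigma-m)\ge0$.

For $\bar\sigma=\sigma^*$ the sum in (16) is at most $-z/C$. Thus $H_{\sigma^*}$ is nonincreasing, and the shares $\sigma^k$, $k\in X$, are bounded away from zero. Moreover, by Lemma 2(c),

$$\int_0^\infty z<\infty,\qquad\int_0^\infty\alpha|\sigma-m|^2<\infty .\tag{17}$$

Since $z$ is Lipschitz in time, $z\to0$.

The logarithmic derivative of $\alpha$ is bounded, so $\alpha$ varies by at most a fixed factor on intervals of length one. As $\int_0^\infty\alpha=\infty$, (17) gives times $t_N\to\infty$ with

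$$\int_{t_N}^{t_N+1}|\sigma-m|^2\to0 .$$

By Lemma 2 and (7), $m$ is bounded and $\dot m\to0$. Passing to a subsequence, $m$ converges to a constant vector $\bar\sigma$ uniformly on these intervals. So does $\sigma$, because it is Lipschitz in time. Hence $\bar\sigma\in\Delta$, and its support is $X$. Integrating the insiders' equations over these intervals, and using $\pi\to0$, gives $\bar\sigma^kr^k(\bar\sigma)=0$ for all $k$.

For this $\bar\sigma$, (16) gives $\dot H_{\bar\sigma}\le Cz$. Since $H_{\bar\sigma}(t_N)\to0$ and $z$ is integrable, $H_{\bar\sigma}(t)\to0$. So $\sigma(t)\to\bar\sigma$. The point $(\bar\sigma,\tau^*)$ has a nonempty basin, and therefore $\bar\sigma$ is an equilibrium of $\Gamma$. *Q.E.D.*

COROLLARY 1: *If a pairwise zero-sum game has a unique Nash equilibrium, then that equilibrium is globally selected by an environment with pure $\tau^*$ and with an arbitrarily small effect on the insiders' payoffs.*

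## 6. EXAMPLES

EXAMPLE 1: In matching pennies $K=4$, and we may take $\eta=1/160$. The game $\Gamma_\eta$ has twelve players with two strategies each. On the face where the ten outsiders are out, the solutions are the familiar closed orbits around $(1/2,1/2)$. Yet every solution in the interior of the twelve-dimensional cube converges to the center of that face. By Proposition 1, almost no solution approaches it at the rate $o(t^{-5})$.

One can see where the volume goes. Start from the log-odds of the twelve players, and replace each $\ell(p^k)$ by $\ln m^k$. This change of coordinates preserves volume. In the new coordinates,

$$\frac{\partial\dot\phi_1}{\partial\phi_1}=\eta\sum_k(2-\sigma^k)p^k(1-p^k)>0 .$$

The other five clock coordinates contribute nothing to the divergence, and the total divergence is zero. So the coordinates of the insiders and the memories contract volume at exactly this rate. The matching expansion takes place in $\phi_1$, which tends to $-\infty$. Large differences in that coordinate are compatible with convergence of all population shares.

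EXAMPLE 2: Two players each choose one of two actions. Both receive one if the actions agree, and zero otherwise. The mixed equilibrium is a saddle, and $J$ has the eigenvalues $\pm1/2$. By Proposition 2, no environment with pure $\tau^*$ gives it a basin of positive measure. The environment of Theorem 1 selects it globally, even when the insiders start arbitrarily close to a strict equilibrium. This is consistent with Proposition 2, because the Jacobian on the face spanned by the limit is

$$\begin{pmatrix}J&-J\\J&-J\end{pmatrix},$$

whose square is zero.

EXAMPLE 3: Change Example 2 so that agreement on the second action pays zero. That agreement remains an equilibrium, but it uses weakly dominated strategies, and its basin in the original game is empty. By Theorem 1 it too is globally selected in some environment. Global selection therefore does not imply admissibility in the insiders' game. By contrast, an asymptotically stable face always contains a strategically stable set (Ritzberger and Weibull (1995, Corollary 4)).

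## 7. DIRECTIONS FOR FURTHER RESEARCH

Our constructions use many populations, and it would be useful to know how few are needed. In particular, can a mixed equilibrium of a two-player game have a basin of positive measure? Proposition 2 and Corollary 1 also leave a gap: which equilibria are globally selected by an environment with pure $\tau^*$?

Other questions concern robustness. Can a mixed equilibrium attract the whole interior and be Lyapunov stable as well? The ties required by Proposition 3 are exceptional in the normal form but routine in games derived from an extensive form. Whether a mixed outcome can attract an open set for generic payoffs on a game tree remains open. Finally, dampers and doubles rely on exact cancellations in the replicator equation. We do not know which other aggregate monotonic selection dynamics admit a counterpart of Theorem 1.

## APPENDIX

Let $X$ be the support of $\sigma^*$, and fix a strategy $k_0\in X\cap S_i$ for each player $i$. For the other strategies $k$ of that player, put

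$$q^k=\ln\frac{\sigma^k}{\sigma^{k_0}}-\ln\frac{\sigma^{*k}}{\sigma^{*k_0}}\quad(k\in X),\qquad w^k=\frac{\sigma^k}{\sigma^{k_0}}\quad(k\notin X).$$

Then $(q,w)\in\mathbb R^d\times\mathbb R_+^{d'}$ are smooth coordinates with $\sigma^*$ at the origin. The dynamics reads

$$\dot q=F(q,w),\qquad\dot w^k=w^kG^k(q,w).$$

Each component of $F$ and $G$ is a payoff difference, and does not depend on the coordinates of the player concerned. Hence $\operatorname{tr}D_qF=0$. By Liouville's theorem, the interior flow preserves Lebesgue measure in $(q,\ln w)$. We may take $J=D_qF(0,0)$.

PROOF OF PROPOSITION 1: Let $L$ bound all payoff differences. For $\varepsilon,R>0$, let $B(\varepsilon,R)$ be the set of interior initial states with $\max_k|\ln w^k(0)|\le R$ and $\max_k|q^k(t)|\le\varepsilon t^{-d'/d}$ for all $t\ge R$. Its image at time $t\ge R$ lies in a box of volume

$$(2\varepsilon)^d\,t^{-d'}(2R+2Lt)^{d'}.$$

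Letting $t\to\infty$, its measure is at most $(2\varepsilon)^d(2L)^{d'}$. The sets $B(\varepsilon,R)$ increase with $R$, and their union contains the set in the proposition. Since $\varepsilon$ is arbitrary and $d\ge1$, that set has measure zero. *Q.E.D.*

PROOF OF PROPOSITION 2: Since $\operatorname{tr}J=0$, some eigenvalue of $J$ has positive real part. The face is invariant, so this is also an eigenvalue of the full Jacobian. By the center-stable manifold theorem (Shub (1987, Theorem III.7)), all solutions that remain in a small neighborhood of $\sigma^*$ lie in a $C^1$ submanifold of positive codimension. The basin is contained in countably many preimages of that submanifold under the flow, and so has measure zero.

If $\tau^*$ is pure, the face spanned by $(\sigma^*,\tau^*)$ carries the same dynamics as the face spanned by $\sigma^*$, and the same argument applies. *Q.E.D.*

PROOF OF PROPOSITION 3: By Propositions 1 and 2 we may assume that $d'\ge1$ and that all eigenvalues of $J$ have zero real part. By quasi-strictness there is $\gamma>0$ with $G^k(0,0)\le-5\gamma$ for all $k\notin X$. Using the real Jordan form, change the coordinates $q$ linearly so that $|v\cdot Jv|\le\frac\gamma2|v|^2$ for all $v$.

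For small $\delta$, on $V=\{|q|\le\delta,\ |w|\le\delta\}$ we have $G^k\le-4\gamma$ and $v\cdot D_qF\,v\ge-\gamma|v|^2$. A solution that stays in $V$ satisfies $|w(t)|\le\delta e^{-4\gamma t}$. Take two such solutions with the same $w(0)$ and different $q(0)$, and let $(q',w')$ be their difference. For a constant $L$ independent of $\delta$, almost everywhere,

$$\frac{d|q'|}{dt}\ge-\gamma|q'|-L|w'|,\qquad\frac{d|w'|}{dt}\le-4\gamma|w'|+L\delta e^{-4\gamma t}(|q'|+|w'|).$$

The ratio $\beta=|w'|/|q'|$ starts at zero and satisfies

$$\dot\beta\le-3\gamma\beta+L\beta^2+L\delta e^{-4\gamma t}(1+\beta).$$

If $\delta\le1$ and $3L\sqrt\delta<2\gamma$, comparison gives $\beta\le\sqrt\delta\,e^{-\gamma t}$. In particular, $q'$ never vanishes.

The same estimates apply to the variational equation along a solution in $V$. So $\Phi=\partial q(t)/\partial q(0)$ is invertible, and $\Psi=\partial w(t)/\partial q(0)$ satisfies $\|\Psi\Phi^{-1}\|\le e^{-\gamma t}$. Therefore

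$$\frac d{dt}\ln\det\Phi=\operatorname{tr}\big(D_qF+D_wF\,\Psi\Phi^{-1}\big)\ge-Ce^{-\gamma t}.$$

Thus $\det\Phi\ge c>0$ at all times, with the same $c$ for all solutions that stay in $V$.

Fix $w(0)$, and consider the values of $q(0)$ whose solutions stay in $V$ and converge to the origin. Suppose they have positive measure. By Egorov's theorem, convergence is uniform on a subset $B$ of positive measure. But $q(0)\mapsto q(t)$ is injective on $B$ with Jacobian at least $c$, so the measure of the image of $B$ cannot tend to zero. This is a contradiction.

By Fubini's theorem, the initial states whose solutions stay in $V$ and converge to $\sigma^*$ have measure zero. The basin is contained in countably many preimages of this set. *Q.E.D.*

## REFERENCES

ABBADI, O., R. LARAKI, AND P. MERTIKOPOULOS (2026): "What Preferences Can—and Cannot—Predict in Multi-Agent Online Learning," arXiv:2608.13810.

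ABE, K., M. SAKAMOTO, AND A. IWASAKI (2022): "Mutation-Driven Follow the Regularized Leader for Last-Iterate Convergence in Zero-Sum Games," in *Proceedings of the Conference on Uncertainty in Artificial Intelligence*.

BAUER, J., M. BROOM, AND E. ALONSO (2019): "The Stabilisation of Equilibria in Evolutionary Game Dynamics through Mutation: Mutation Limits in Evolutionary Games," arXiv:1905.07839.

BIGGAR, O., AND C. PAPADIMITRIOU (2025): "Sink Equilibria and the Attractors of Learning in Games," arXiv:2502.07975.

BIGGAR, O., AND I. SHAMES (2023): "The Replicator Dynamic, Chain Components and the Response Graph," in *Proceedings of the International Conference on Algorithmic Learning Theory*.

ESHEL, I., AND E. AKIN (1983): "Coevolutionary Instability of Mixed Nash Solutions," *Journal of Mathematical Biology*, 18, 123–133.

FLOKAS, L., E.-V. VLATAKIS-GKARAGKOUNIS, T. LIANEAS, P. MERTIKOPOULOS, AND G. PILIOURAS (2020): "No-Regret Learning and Mixed Nash Equilibria: They Do Not Mix," arXiv:2010.09514.

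HARSANYI, J. C. (1973): "Oddness of the Number of Equilibrium Points: A New Proof," *International Journal of Game Theory*, 2, 235–250.

HOFBAUER, J., AND K. SIGMUND (1998): *Evolutionary Games and Population Dynamics*. Cambridge: Cambridge University Press.

LARAKI, R., AND P. MERTIKOPOULOS (2013): "Higher Order Game Dynamics," *Journal of Economic Theory*, 148, 2666–2695.

MERTENS, J.-F. (1992): "The Small Worlds Axiom for Stable Equilibria," *Games and Economic Behavior*, 4, 553–564.

MERTIKOPOULOS, P., C. PAPADIMITRIOU, AND G. PILIOURAS (2018): "Cycles in Adversarial Regularized Learning," in *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*.

NACHBAR, J. H. (1990): "'Evolutionary' Selection Dynamics in Games: Convergence and Limit Properties," *International Journal of Game Theory*, 19, 59–90.

NOSÉ, S. (1984): "A Unified Formulation of the Constant Temperature Molecular Dynamics Methods," *Journal of Chemical Physics*, 81, 511–519.

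PEROLAT, J., ET AL. (2021): "From Poincaré Recurrence to Convergence in Imperfect Information Games: Finding Equilibrium via Regularization," in *Proceedings of the International Conference on Machine Learning*.

RITZBERGER, K., AND J. W. WEIBULL (1995): "Evolutionary Selection in Normal-Form Games," *Econometrica*, 63, 1371–1399.

SELTEN, R. (1980): "A Note on Evolutionarily Stable Strategies in Asymmetric Animal Conflicts," *Journal of Theoretical Biology*, 84, 93–101.

SHUB, M. (1987): *Global Stability of Dynamical Systems*. New York: Springer-Verlag.

TOONSI, S. A., AND J. S. SHAMMA (2025): "Higher-Order Uncoupled Learning Dynamics and Nash Equilibrium," arXiv:2506.10874.

TUCKER, A. W. (1956): "Dual Systems of Homogeneous Linear Relations," in *Linear Inequalities and Related Systems*, ed. by H. W. Kuhn and A. W. Tucker. Princeton: Princeton University Press.
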